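# Preserving Distributions of Counts Under Aggregation: Optimal Error Exponents for Differentially Private Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a privatized table of counts often merge its categories into regions before analyzing it. We ask whether one private table can have an accurate distribution of counts under each of $Q$ public ways of merging, which we call *geographies*. Error is the number of individuals who must be added or removed to correct the worst of the $Q$ distributions. For one geography and $M$ individuals, the optimal error is known to be of order $\sqrt M$.

We determine the optimal exponents for worst-case families of geographies, with fixed $\epsilon\le1$ and polynomially many categories and geographies. Under zero-concentrated differential privacy, the error is $\min\{M^{1/2}Q^{1/4},M^{2/3}\}$ up to logarithmic factors. Under pure differential privacy, it is $\min\{(MQ)^{1/2},M\}$ up to a factor $M^{o(1)}$, so dividing the budget evenly is essentially optimal. The obstruction is a locally decodable code, and for tables of 0/1 counts we prove a converse. We also find the exponents for joint distributions of any fixed number of columns. Our tables have mean absolute count error $O(1/\epsilon)$, but take exponential time to construct.

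**Keywords:** Differential Privacy, Distribution Preservation, Aggregation, Lower Bounds, Locally Decodable Codes

## 1 Introduction

Counts are often published for small categories, such as census blocks, and analyzed at a coarser level. One user merges blocks into school districts, another into precincts, and a third compares thousands of proposed legislative maps. Conclusions can depend heavily on the units chosen [22].

Kohli and Laskowski [17] distinguish questions that name a category from questions that depend only on the *distribution of counts*. They argue that a single privatized table should answer both kinds. Their framework privatizes the distribution, then passes each row through a count mechanism that has this distribution as a fixed point. They close by asking about unbounded counts and about joint distributions, on which disease rates and segregation measures depend.

Many distribution questions, however, are asked after categories have been merged.

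- How many precincts contain at least 100 speakers of a minority language?
- How segregated is a city when measured over tracts, and when measured over school zones?
- How are cell sizes distributed in each marginal of a large contingency table?

A fixed point at the level of categories does not protect these answers.

**Example 1.** Suppose categories come in pairs, and each pair holds exactly one individual. The distribution of counts is uniform on $\{0,1\}$. An $\epsilon$-differentially private count mechanism with this fixed point flips each count with some probability $p$ between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$. Every true pair total is 1, but a published total differs from 1 with probability $2p(1-p)$. This exceeds 39% when $\epsilon=1$.

We therefore ask how accurately one table can preserve its distribution of counts under many aggregations at once.

### 1.1 Aggregated Distributions of Counts

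A table $d$ has $N$ categories and $k$ columns, with rows $d_i\in\mathbb Z_{\ge0}^k$. Each individual contributes to one entry. Counts are not truncated. We assume only a public bound $M\ge2$ on the population, and write
$$\mathcal X=\{d\in\mathbb Z_{\ge0}^{N\times k}:\|d\|_1\le M\}.$$

A *geography* $\pi$ is a partition of the categories into *regions*. The count of region $c$ is $d(c)=\sum_{i\in c}d_i$, and $d^\pi$ is the multiset of region counts.

For equal-sized multisets $A,A'$ in $\mathbb R^k$, let $W(A,A')$ be the least total $\ell_1$ cost of a perfect matching between them. This is the Wasserstein-1 distance multiplied by the number of regions.

**Definition 1.** Given a public family $\Pi$ of $Q$ geographies, the *distribution error* of an output table $\hat d$ is
$$\max_{\pi\in\Pi}W(d^\pi,\hat d^\pi).$$
Its *count error* is $\|\hat d-d\|_1/(Nk)$.

The empty table has distribution error at most $M$, so useful guarantees must be well below $M$. Throughout, $k$ is fixed and $0<\epsilon\le1$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors that depend on $k$ and are polynomial in $\log(MNQ)$.

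### 1.2 A Two-Stage Framework for Many Geographies

We retain the division into a distribution privatizer and a constructor from [17], but our constructor chooses the whole table at once.

1. Each multiset $d^\pi$ is summarized by a short feature vector.
2. A distribution privatizer estimates all $Q$ feature vectors.
3. Laplace noise is added to the entries of $d$.
4. Among the tables compatible with the estimated features, the constructor publishes one closest to the noisy entries.

We evaluate the result by the three criteria of [17]: accuracy of distribution, accuracy of counts, and runtime.

### 1.3 Summary of Contributions

Our main result (Corollary 1) is summarized in Table 1.

| Privacy notion | One column | $k$ columns | Tight up to |
|---|---|---|---|
| Zero-concentrated or approximate | $\min\{M^{1/2}Q^{1/4},M^{2/3}\}$ | $\min\{(M^k\sqrt Q)^{\frac1{k+1}},M^{\frac{k+1}{k+2}}\}$ | $\mathrm{polylog}\,M$ |
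| Pure | $\min\{(MQ)^{1/2},M\}$ | $\min\{(M^kQ)^{\frac1{k+1}},M\}$ | $M^{o(1)}$ |

*Table 1: Optimal distribution error for worst-case families, with $\epsilon$ fixed, $N\le M^2$ and $Q\le M^{O(1)}$. For approximate privacy, $M^{-O(1)}\le\delta\le\epsilon/1000$.*

**Privatizer and Constructor.** Under concentrated privacy, a one-column table serves any polynomial number of geographies with error $\tilde O(M^{2/3})$ at fixed $\epsilon$. Its expected count error is at most $5/\epsilon$ (Theorem 2). The matching lower bound holds even if the $Q$ distributions may be published separately (Theorem 4). In the worst case, consistency therefore costs only logarithmic factors in accuracy.

**Limits of Pure Privacy.** Under pure privacy, $M$ geographies can force error $M^{1-o(1)}$ (Theorem 5). The separation persists for a single threshold question and for the dissimilarity index of segregation (Corollary 2). It also persists for contiguous regions on a polynomial-size grid (Proposition 1).

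**Connection to Coding Theory.** The hard tables for pure privacy are codewords of a locally decodable code. Conversely, for 0/1 tables, any large pure-privacy lower bound yields a code with a local decoder (Theorem 6).

**Runtime.** Our mechanisms take exponential time. If one-way functions exist, no polynomial-time mechanism matches their guarantee for all $\epsilon$, even with three geographies (Theorem 3).

**Organization of Paper:** Section 2 reviews earlier work. Sections 3 and 4 develop the privatizer and constructor. Section 5 gives the lower bounds, and Section 6 lists open questions. Proofs appear in the Appendix.

## 2 Related Works

Differential privacy is due to Dwork et al. [9]. A single distribution of counts, also called an unattributed or anonymized histogram, has been studied by Hay et al. [16], Suresh [24], and Manurangsi [19]. The last two establish optimal error of order $\sqrt M$ at fixed $\epsilon$. Their lower bounds place independent secrets at separated count values, a device that we also use.

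Kuo et al. [18] release consistent histograms of group sizes along a hierarchy. In their problem the groups stay fixed, and the hierarchy determines which groups are tabulated together. In ours, each geography forms different groups from the same individuals.

Our privatizer follows the select-measure-update pattern of Roth and Roughgarden [23] and Hardt et al. [14]. Dwork, Rothblum, and Vadhan [11] answer scalar low-sensitivity queries with error $\tilde O(\sqrt M)$ under approximate privacy. Applying their result to each of our features gives distribution error $\tilde O(M^{3/4})$ for one column. Reaching $M^{2/3}$ requires a dimension-free Euclidean guarantee, in the spirit of the projection mechanism of Nikolov et al. [21]. We prove one directly, using the square-root likelihood of Walker and Hjort [26]. Multiscale expansions for private Wasserstein approximation appear in Boedihardjo et al. [2].

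For linear counting queries, Fitzsimons [13] and Zou [27] obtain error $\tilde O(\sqrt{M/\epsilon})$ under pure privacy. At fixed $\epsilon$, pure and approximate privacy thus share the same many-query exponent. De [7] separates the two notions for specially designed nonlinear queries, built from distances to the words of a code. We obtain a separation for distributions of region totals, where a query sees the table only through disjoint sums. This restriction is why we need local decoding.

Our lower bounds build on reconstruction attacks [8, 12] and packing [15]. Smooth and locally decodable codes were formalized by Katz and Trevisan [28]. Our converse follows Briët, Dvir, and Gopi [4], who extract such codes from the shattering of smooth functions. Our hardness result follows the approach of [10, 25], in which accurate synthetic data must contain a cryptographic witness.

## 3 Privatizing Aggregated Distributions of Counts

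Tables $d,d'\in\mathcal X$ are *neighbors* if $\|d-d'\|_1=1$.

**Definition 2.** A mechanism $\mathcal R$ is $(\epsilon,\delta)$-*differentially private* (DP) if
$$\mathbb P(\mathcal R(d)\in\Theta)\le e^\epsilon\,\mathbb P(\mathcal R(d')\in\Theta)+\delta$$
for all neighbors and all events $\Theta$. The case $\delta=0$ is *pure* privacy, written $\epsilon$-DP. The mechanism is $\rho$-*zero-concentrated differentially private* (zCDP) if, for all neighbors and all $\alpha>1$, the order-$\alpha$ Rényi divergence between its outputs is at most $\rho\alpha$.

We use the following facts from Bun and Steinke [5].

- An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP, and zCDP parameters add under adaptive composition.
- Gaussian noise of variance $\sigma^2$ on a query of $\ell_2$ sensitivity $\Delta$ gives $\Delta^2/(2\sigma^2)$-zCDP.
- For tables joined by $s$ neighboring steps, $\rho$-zCDP bounds the Kullback–Leibler divergence by $s^2\rho$.
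- A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

### 3.1 Feature Vectors

Adding an individual moves one region between adjacent count values. This observation underlies the cyclic Laplace mechanism of [17], and we apply it at every scale. Large counts need only coarse resolution, because few regions can have them.

**Definition 3.** Fix an integer $R\ge1$, and let $J=\lceil\log_2M\rceil$ and $L=J+1$. For $0\le j\le J$ and $v\in\mathbb Z_{\ge0}^k$, define
$$\psi_{j,v}(x)=2^j\prod_{i=1}^k\big(1-|2^{-j}x_i-v_i|\big)_+ .$$
The *feature vector* $\Phi_\pi(d)$ has coordinates $\sum_{c\in\pi}\psi_{j,v}(d(c))$ for $0\le j\le J$ and $v\in\{0,\dots,R\}^k$. Its dimension is $D=L(R+1)^k$.

**Lemma 1.** *The map $\Phi_\pi$ has $\ell_1$ sensitivity at most $2L$. For all $d,d'\in\mathcal X$,*
$$W(d^\pi,d'^\pi)\le 2k\,\|\Phi_\pi(d)-\Phi_\pi(d')\|_1+\frac{8kM}{R}.$$

### 3.2 A Privatizer for Many Geographies

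When $Q$ is small, we can add noise to every feature vector. When $Q$ is large, we maintain a distribution over candidate tables and measure only the geographies on which it performs poorly. The total information that these measurements can provide is limited by $\ln|\mathcal X|$.

**Algorithm 1: Distribution Privatizer**

*Input:* a table $d$, queries $f_1,\dots,f_Q:\mathcal X\to\mathbb R^D$ of $\ell_2$ sensitivity at most 1, and parameters $\epsilon$ and $\beta\in(0,1)$.

1. Set $T=\lceil144\ln(2|\mathcal X|/\beta)\rceil$, $\Lambda=\ln(2QT/\beta)$, and $\sigma=17\Lambda\sqrt T/\epsilon$. Let $\mu_1$ be uniform on $\mathcal X$.
2. For $t=1,\dots,T$:
   - Compute the scores $s_t(i)=\mathbb E_{x\sim\mu_t}\min\{\|f_i(x)-f_i(d)\|_2,\sigma\}$.
   - Choose $i_t$ with probability proportional to $\exp(8\Lambda s_t(i)/\sigma)$.
   - Measure $y_t=f_{i_t}(d)+\mathcal N(0,\sigma^2I)$.
   - Set $\mu_{t+1}(x)\propto\mu_t(x)\exp\big(-\|y_t-f_{i_t}(x)\|_2^2/(4\sigma^2)\big)$.
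3. Let $\bar\mu=\frac1T\sum_{t\le T}\mu_t$. For each $i$, return a point $a_i\in f_i(\mathcal X)$ with $\bar\mu\{x:\|f_i(x)-a_i\|_2\le\sigma\}>1/2$. Return 0 if there is none.

**Theorem 1.** *Algorithm 1 is $\epsilon^2/2$-zCDP. With probability at least $1-\beta$, it satisfies $\|a_i-f_i(d)\|_2\le2\sigma$ for every $i$.*

Since $|\mathcal X|\le(Nk+1)^M$, the error is $\tilde O(\sqrt M/\epsilon)$ for $\beta=1/(2M)$. It does not depend on the dimension $D$.

## 4 Constructor Algorithm

Run a privatizer with parameter $\epsilon/2$. Suppose it returns vectors $a_\pi$ that, with probability at least $1-1/(2M)$, all lie within a public $\ell_1$ radius $r$ of the true feature vectors.

**Algorithm 2: Table Constructor**

1. Form $y$ by adding independent $\mathrm{Laplace}(2/\epsilon)$ noise to each entry of $d$.
2. Let $F=\{x\in\mathcal X:\|\Phi_\pi(x)-a_\pi\|_1\le r\text{ for all }\pi\in\Pi\}$.
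3. Return a minimizer of $\|x-y\|_1$ over $F$, or the empty table if $F=\emptyset$.

**Theorem 2.** *For every family of $Q$ geographies, there are mechanisms from $\mathcal X$ to $\mathcal X$ with the following guarantees on every table.*

1. *An $\epsilon$-DP mechanism has expected distribution error $\tilde O\big((M^kQ/\epsilon)^{1/(k+1)}\big)$.*
2. *An $\epsilon^2/2$-zCDP mechanism has expected distribution error*
$$\tilde O\Big(\min\Big\{(M^k\sqrt Q/\epsilon)^{\frac1{k+1}},\ (M^{k+1}/\epsilon^2)^{\frac1{k+2}}\Big\}\Big).$$

*Both have expected count error at most $5/\epsilon$.*

Both algorithms enumerate $\mathcal X$. The next result shows that Theorem 2 cannot hold in full with polynomial runtime.

**Theorem 3.** *Assume one-way functions exist. Fix an integer $e_0\ge4$, and let $k=1$ and $\epsilon=M^{-1/e_0}$. No polynomial-time $(\epsilon,\epsilon/100)$-DP mechanism outputs a table with expected distribution error at most $\epsilon M/10$ for all large $M$, all families of three geographies on at most $M^2$ categories, and all input tables.*

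For these parameters, Theorem 2 gives error $\tilde O(\sqrt{M/\epsilon})$, which is polynomially smaller than $\epsilon M$.

## 5 Limits on Accuracy of Distribution

In Theorems 4 and 5, a mechanism may publish an arbitrary multiset of $|\pi|$ real vectors for each geography. We require neither consistency nor accuracy of counts.

### 5.1 Restoring Labels with Ballast

A distribution of counts discards region labels, so an attacker cannot directly read the count of a chosen region. We restore labels by giving certain regions a *ballast* category with a known count. Regions with different ballast then occupy different parts of the distribution.

For a function $\varphi$ and a multiset $A$, write $\varphi(A)=\sum_{x\in A}\varphi(x)$. Let $e_1$ be the first coordinate vector.

**Lemma 2.** *Let $B,t,w$ be positive integers and let $z_0\ge0$. Let $\varphi:\mathbb R\to[0,w]$ be 1-Lipschitz, with $\varphi(z)=0$ whenever $|z-z_0|\ge w$. There are vectors $u_1,\dots,u_B\in\mathbb Z_{\ge0}^k$ with $\|u_b\|_1\le6kwB^{1/k}$, and functions $\varphi_1,\dots,\varphi_B$, with the following property.*

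*Suppose $A$ consists of points $u_b+z_{b,i}e_1$ for $b\le B$ and $i\le t$, where $|z_{b,i}-z_0|\le w$, together with any number of points whose first coordinate is at most $w$. Then every multiset $\hat A$ of the same size satisfies*
$$\sum_{b=1}^B\Big|\varphi_b(\hat A)-\sum_{i=1}^t\varphi(z_{b,i})\Big|\le W(\hat A,A).$$

### 5.2 Concentrated and Approximate Privacy

For intuition, take $k=1$ and $\epsilon=1$. Divide the population into about $M^{1/3}$ blocks of $M^{2/3}$ individuals. Enough subset counts in a block permit reconstruction unless they have error about $M^{1/3}$. Ballast at this spacing fits within the population, and the errors from all blocks sum to $M^{2/3}$.

**Theorem 4.** *There are $c_0,C_0>0$, depending only on $k$, such that the following holds for $M\ge C_0/\epsilon$ and $Q\ge1$. For some family of at most $Q$ geographies on at most $M$ categories, every mechanism that is $\epsilon^2/2$-zCDP or $(\epsilon,\epsilon/1000)$-DP has expected distribution error at least*
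$$c_0\min\Big\{(M^k\sqrt Q/\epsilon)^{\frac1{k+1}},\ (M^{k+1}/\epsilon)^{\frac1{k+2}}\Big\}$$
*on some table.*

### 5.3 Pure Privacy

Suppose a table encodes a message, and a geography has many regions whose counts all have the parity of one message bit. Even a rough distribution of counts then reveals that bit. Pure privacy limits a population of $g$ individuals to revealing $O(\epsilon g)$ bits. A strong lower bound therefore follows from a long message in which every bit has many disjoint parity checks. Reed–Muller codes supply this structure.

**Theorem 5.** *For every $\gamma>0$ there are $c_0,C_0>0$, depending only on $k$ and $\gamma$, such that the following holds for $M\ge C_0/\epsilon$ and $Q\ge1$. Let $G=\min\{Q/\epsilon,M\}$. For some family of at most $Q$ geographies on at most $M^{1+\gamma}$ categories, every $\epsilon$-DP mechanism has expected distribution error at least*
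$$c_0\,G^{-\gamma}(M^kG)^{\frac1{k+1}}$$
*on some table.*

Define the *optimal error* of a family as the infimum, over mechanisms, of the largest expected distribution error on a table. Theorems 2, 4 and 5, together with the conversion from zCDP to approximate DP, give our main result.

**Corollary 1.** *Fix $k$ and $\epsilon\in(0,1]$, and let $Q\le M^{O(1)}$. Over families of at most $Q$ geographies on at most $M^2$ categories, the largest optimal error is*
$$\tilde\Theta\Big(\min\Big\{(M^k\sqrt Q)^{\frac1{k+1}},\ M^{\frac{k+1}{k+2}}\Big\}\Big)$$
*under $\epsilon^2/2$-zCDP, and also under $(\epsilon,\delta)$-DP with $M^{-O(1)}\le\delta\le\epsilon/1000$. Under $\epsilon$-DP, it is*
$$M^{\pm o(1)}\min\Big\{(M^kQ)^{\frac1{k+1}},\ M\Big\}.$$

The obstruction remains when users want only one number per geography. For two groups, each of size $P$, the *dissimilarity index* is $\frac1{2P}\sum_c|d(c)_1-d(c)_2|$.

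**Corollary 2.** *Fix $\gamma>0$ and let $M$ be sufficiently large. For each task below, there are at most $M$ geographies on at most $M$ categories such that every 1-DP mechanism fails on some table with probability at least $1/2$.*

1. *For a suitable public $\tau\le M^\gamma$, report for every geography the number of regions with count at least $\tau$, with error below $M^{1-\gamma}$.*
2. *For two groups of a suitable public size $P\ge M^{1-\gamma}$, report the dissimilarity index of every geography, with error below $M^{-\gamma}$.*

Under zCDP, Theorem 1 answers these questions with errors $\tilde O(M^{1/2})$ and $\tilde O(M^{\gamma-1/2})$ respectively.

Requiring contiguous regions does not remove these lower bounds, because empty categories can connect any region.

**Proposition 1.** *One can place $N$ categories on a rectangular grid of $O(N^3)$ squares so that every geography extends to a partition of the grid into the same number of connected regions.*

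### 5.4 From Lower Bounds to Codes

Call a map $\{0,1\}^n\to\{0,1\}^N$ an *$s$-query smooth code* if each message bit can be recovered from any codeword, with probability at least $2/3$, by $s$ nonadaptive reads whose positions are each uniformly distributed.

**Theorem 6.** *Restrict to tables in $\{0,1\}^N$, and let $0<\alpha<1$. Suppose that, for some family of $Q$ geographies, every $\epsilon$-DP mechanism has expected distribution error greater than $\alpha N$ on some table. Then there is an $O(\alpha^{-8}\log^4N)$-query smooth code of length $N$ with message length*
$$n=\Omega\Big(\frac{\epsilon\alpha N}{\log^2(NQ/\alpha)}\Big).$$

In particular, a lower bound of $N/\mathrm{polylog}\,N$ for 0/1 tables, with fixed $\epsilon$ and polynomial $Q$, would give binary smooth codes of length $n\,\mathrm{polylog}\,n$ with polylogarithmically many queries. To our knowledge, the existence of such codes is open.

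## 6 Discussion

Under concentrated privacy, the single data product sought by Kohli and Laskowski can serve polynomially many geographies with error $\tilde O(M^{2/3})$, at fixed $\epsilon$ and with one column. Under pure privacy, some families of the same size rule out any polynomial improvement on the empty table.

Several questions remain. In the many-geography regime, our bounds scale as $\epsilon^{-1/(k+2)}$ and $\epsilon^{-2/(k+2)}$, so the dependence on $\epsilon$ is unresolved. Theorem 3 leaves open whether efficient mechanisms exist at fixed $\epsilon$. Corollary 2 uses a growing threshold and does not cover the number of empty regions. Finally, our lower bounds are asymptotic, their constants are poor, and their regions may be long and thin. Geographies with compact regions may permit smaller error.

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.

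[2] M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. *Probab. Theory Relat. Fields*, 2024.

[3] J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, 1979.

[4] J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. *ITCS*, 2017.

[5] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

[6] R. Karp. Reducibility among combinatorial problems. *Complexity of Computer Computations*, 1972.

[7] A. De. Lower bounds in differential privacy. *TCC*, 2012.

[8] I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

[9] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[10] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

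[11] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[12] C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*, 2008.

[13] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[14] M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. *NeurIPS*, 2012.

[15] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[16] M. Hay, V. Rastogi, G. Miklau, D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 2010.

[17] N. Kohli, P. Laskowski. Preserving target distributions with differentially private count mechanisms. arXiv:2604.01468, 2026.

[18] Y.-H. Kuo, C.-C. Chiu, D. Kifer, M. Hay, A. Machanavajjhala. Differentially private hierarchical count-of-counts histograms. *PVLDB*, 2018.

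[19] P. Manurangsi. Tight bounds for differentially private anonymized histograms. *SOSA*, 2022.

[20] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[21] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[22] S. Openshaw. *The Modifiable Areal Unit Problem*. Geo Books, 1984.

[23] A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.

[24] A. T. Suresh. Differentially private anonymized histograms. *NeurIPS*, 2019.

[25] J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.

[26] S. Walker, N. L. Hjort. On Bayesian consistency. *J. R. Stat. Soc. B*, 2001.

[27] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

[28] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

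# Appendix

Lipschitz conditions refer to the $\ell_1$ norm. We use Kantorovich duality: $W(A,A')$ is the maximum of $\varphi(A)-\varphi(A')$ over 1-Lipschitz functions $\varphi$.

## A Proofs from Section 3

**Proof of Lemma 1.** At level $j$, the one-dimensional factors $(1-|2^{-j}x-v|)_+$ sum to 1 over $v\ge0$. Increasing an integer $x\ge0$ by one changes two factors, each by $2^{-j}$. By the product form of $\psi_{j,v}$, the level-$j$ features change by at most 2 in $\ell_1$. An individual affects one region, so the sensitivity is at most $2L$.

Now let $\varphi$ be 1-Lipschitz. The two multisets have equal size, so we may assume $\varphi(0)=0$. Define the multilinear interpolants
$$I_j\varphi=\sum_{v\in\mathbb Z_{\ge0}^k}2^{-j}\varphi(2^jv)\,\psi_{j,v}.$$
Then $I_0\varphi=\varphi$ on $\mathbb Z_{\ge0}^k$. Also $|I_j\varphi-\varphi|\le k2^j$, since interpolation averages over the corners of a cube of side $2^j$.

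The function $I_{j+1}\varphi$ is multilinear on each level-$j$ cube. Hence, for $j<J$,
$$I_j\varphi-I_{j+1}\varphi=\sum_va_{j,v}\psi_{j,v},\qquad a_{j,v}=2^{-j}(\varphi-I_{j+1}\varphi)(2^jv),$$
with $|a_{j,v}|\le2k$. On $[0,M]^k$, the expansion of $I_J\varphi$ involves only $v\in\{0,1\}^k$, and its coefficients have magnitude at most $k$. Telescoping expresses $\varphi(x)$, for every possible region count $x$, as a combination of the $\psi_{j,v}(x)$ with coefficients bounded by $2k$.

Discard the terms with $v\notin\{0,\dots,R\}^k$. Such a term is nonzero at $x$ only if $2^j<\|x\|_1/R$, and the terms discarded at level $j$ contribute at most $2k2^j$. The total error at $x$ is therefore at most $4k\|x\|_1/R$. Summing over the regions of both tables gives at most $8kM/R$. The retained terms contribute at most $2k\|\Phi_\pi(d)-\Phi_\pi(d')\|_1$, and duality completes the proof. ∎

**Proof of Theorem 1.**

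**Step 1:** *Privacy.* The distribution $\mu_t$ is determined by earlier selections and measurements. Given these, each score has sensitivity at most 1. The selection is thus an exponential mechanism [20] with parameter $16\Lambda/\sigma$. Since $\Lambda\ge1$, the total zCDP parameter is
$$T\,\frac{256\Lambda^2+1}{2\sigma^2}\le\frac{\epsilon^2}2.$$

**Step 2:** *The selected scores are small on average.* Let $Z_t=1/\mu_t(d)$, so that $Z_1=|\mathcal X|$ and $Z_t\ge1$. Write $\xi=y_t-f_{i_t}(d)$ and $u_x=f_{i_t}(x)-f_{i_t}(d)$. The update rule gives
$$\frac{Z_{t+1}}{Z_t}=\mathbb E_{x\sim\mu_t}\exp\Big(\frac{2\langle\xi,u_x\rangle-\|u_x\|_2^2}{4\sigma^2}\Big).$$
Conditional on the past and on $i_t$, the expectation over $\xi$ is
$$\mathbb E_{x\sim\mu_t}e^{-\|u_x\|_2^2/(8\sigma^2)}\le1-\frac{s_t(i_t)^2}{9\sigma^2}\le e^{-s_t(i_t)^2/(9\sigma^2)}.$$
Here we used $e^{-z/8}\le1-\min\{z,1\}/9$ for $z\ge0$, followed by Jensen's inequality. Iterating and using $Z_{T+1}\ge1$ gives
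$$\mathbb E\exp\Big(\sum_t\frac{s_t(i_t)^2}{9\sigma^2}\Big)\le|\mathcal X|.$$
By Markov's inequality, with probability at least $1-\beta/2$,
$$\sum_ts_t(i_t)^2\le9\sigma^2\ln(2|\mathcal X|/\beta)\le T\sigma^2/16.$$
On this event, the average selected score is at most $\sigma/4$.

**Step 3:** *Every answer is accurate.* In each round, the selected score falls more than $\sigma/8$ below the maximum with probability at most $Qe^{-\Lambda}=\beta/(2T)$. Thus, with probability at least $1-\beta$, every $i$ satisfies
$$\mathbb E_{x\sim\bar\mu}\min\{\|f_i(x)-f_i(d)\|_2,\sigma\}\le3\sigma/8.$$
The ball of radius $\sigma$ about $f_i(d)$ then has $\bar\mu$-mass at least $5/8$, so a valid $a_i$ exists. The ball about any valid $a_i$ has mass above $1/2$. The two balls intersect, which gives $\|a_i-f_i(d)\|_2\le2\sigma$. ∎

## B Proofs from Section 4

**Proof of Theorem 2.** We use one of three privatizers.

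1. Adding $\mathrm{Laplace}(4LQ/\epsilon)$ noise to every feature is $\epsilon/2$-DP. A union bound gives $r=\tilde O(R^kQ/\epsilon)$.
2. Adding Gaussian noise with standard deviation $4L\sqrt Q/\epsilon$ is $\epsilon^2/8$-zCDP. It gives $r=\tilde O(R^k\sqrt Q/\epsilon)$.
3. Running Algorithm 1 on the queries $\Phi_\pi/(2L)$, with parameters $\epsilon/2$ and $\beta=1/(2M)$, is $\epsilon^2/8$-zCDP. Rescaling and using $\|\cdot\|_1\le\sqrt D\|\cdot\|_2$ gives $r=\tilde O(R^{k/2}\sqrt M/\epsilon)$.

The noise in Algorithm 2 is $\epsilon/2$-DP, so composition gives the stated privacy.

Suppose $d\in F$. Then $\|\hat d-d\|_1\le2\|y-d\|_1$, and Lemma 1 bounds the distribution error by $4kr+8kM/R$. Otherwise, both $\|\hat d-d\|_1$ and the distribution error are at most $2M$. This second case has probability at most $1/(2M)$, so it adds at most 1 to each expectation. The expected count error is therefore at most $4/\epsilon+1\le5/\epsilon$.

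In each case $r=\tilde O(R^\theta V)$, where $(\theta,V)$ is $(k,Q/\epsilon)$, $(k,\sqrt Q/\epsilon)$, or $(k/2,\sqrt M/\epsilon)$. If $V\le M$, take $R=\lfloor(M/V)^{1/(\theta+1)}\rfloor$. The expected distribution error is then $\tilde O((M^\theta V)^{1/(\theta+1)})$. If $V>M$, take $R=1$, and the same bound follows from the trivial bound $2M$. Substituting the three pairs proves the theorem. ∎

**Proof of Theorem 3.** Let $f$ be one-way on $\lambda$-bit inputs. The standard reductions to three-dimensional matching [6] turn a value $f(x)$ into an instance with two properties. A preimage efficiently yields a perfect matching, and every perfect matching efficiently yields a preimage. Pad the instance so that each of its three ground sets has size $g=\lambda^C$, for a suitable integer $C$.

Set $M=g^{e_0}$, so that $\epsilon=1/g$. Take $B=\epsilon M$ disjoint instances generated from independent random inputs. The categories are their triples, of which there are at most $Bg^3\le M^2$. Geography $i\in\{1,2,3\}$ groups triples by their $i$th element. The input table has one individual in each triple of the known matchings, so every region has count 1.

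Call an instance *solved* if all its regions have count 1 in the output table. The output then contains a perfect matching for that instance.

Choose an instance uniformly and delete its $g$ individuals. The modified input can be generated without the corresponding preimage, so a polynomial-time mechanism solves that instance with negligible probability $\nu$. By group privacy, it is solved on the original table with probability at most $e\nu+e/100$. This is below $1/10$ for large $\lambda$.

Each unsolved instance contributes at least 1 to the sum of the three distances $W$. The expected maximum is therefore at least $0.3B>\epsilon M/10$. ∎

## C Proofs from Section 5

**Proof of Lemma 2.** Choose distinct points $u_b\in\{3w,6w,\dots,3w\lceil B^{1/k}\rceil\}^k$. These satisfy the norm bound. Define
$$\varphi_b(x)=\Big(\varphi(x_1-u_{b,1})-\sum_{i\ge2}|x_i-u_{b,i}|\Big)_+ .$$
This function is 1-Lipschitz and vanishes outside the $\ell_\infty$ ball of radius $w$ about $u_b+z_0e_1$. The centers of these balls are at least $3w$ apart. Every signed sum $\sum_b\pm\varphi_b$ is thus locally 1-Lipschitz, and hence 1-Lipschitz on $\mathbb R^k$.

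Points of $A$ with another index $b'$ lie outside the $b$th ball. So do points whose first coordinate is at most $w$. Therefore $\varphi_b(A)=\sum_i\varphi(z_{b,i})$. Choose the sign of $\varphi_b$ to be that of $\varphi_b(\hat A)-\varphi_b(A)$, and apply duality. ∎

**The common construction.** The next two proofs use $B$ disjoint *blocks* of categories. Each block holds an independent secret in the first column. For each index $p$, it has $t$ disjoint *active sets* of categories.

We add $t$ ballast categories for block $b$, each with count vector $u_b$. Geography $p$ joins the $i$th active set of each block to that block's $i$th ballast category. All other categories are singleton regions. The ballast contains at most
$$6ktwB^{1+1/k}\tag{1}$$
individuals. We write $A_p$ and $\hat A_p$ for the true and published multisets, and $E$ for the mechanism's worst-case expected distribution error.

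**Proof of Theorem 4.**

**Step 1:** *Construct the tables.* Let $p_0=e^{-8}/4$, and fix an integer $K$ with $18/K^2\le p_0/2$. Put $a=\lceil1/\epsilon\rceil$ and $M'=M/a$. Let $g$ be the largest power of 4 not exceeding $\min\{Q,M'^{2/(k+2)}\}$. Set
$$t=1,\qquad w=Ka\sqrt g,\qquad B=\Big\lfloor\frac{(M'/\sqrt g)^{k/(k+1)}}{12kK}\Big\rfloor .$$
For sufficiently large $C_0$ we have $B\ge1$.

Block $b$ has categories $(i,s)$ for $1\le i\le g$ and $s=\pm1$. Its secret is a uniform vector $x_b\in\{\pm1\}^g$, and it places $a$ individuals in each category $(i,x_{b,i})$. Let $H$ be a $g\times g$ Hadamard matrix. The active set for $p\le g$ is $\{(i,H_{p,i}):i\le g\}$.

The choice of $g$ gives $Bg\le M'/12$. The blocks therefore hold at most $M/12$ individuals, and the ballast holds at most $M/2$ by (1). There are $B(2g+1)\le M$ categories.

**Step 2:** *Decode the active counts.* Put $\kappa=a\sqrt g/2$ and $y_b=Hx_b/\sqrt g$. The active count of block $b$ in geography $p$ is $ag/2+\kappa y_{b,p}$. Let $\bar y_{b,p}$ be $y_{b,p}$ clipped to $[-K,K]$. Since $\mathbb E\,y_{b,p}^4\le3$,
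$$\mathbb E|y_{b,p}-\bar y_{b,p}|\le3/K^3,\qquad \mathbb E(y_{b,p}-\bar y_{b,p})^2\le3/K^2.$$

Use Lemma 2 with $z_0=(ag+w)/2$ and $\varphi(z)=(w-|z-z_0|)_+$. The clipped counts lie in $[z_0-w,z_0]$, and
$$\varphi(ag/2+\kappa\bar y_{b,p})=w/2+\kappa\bar y_{b,p}.$$
Singleton regions have count at most $a\le w$.

Define $\hat y_{b,p}$ by clipping $(\varphi_b(\hat A_p)-w/2)/\kappa$ to $[-K,K]$. Apply the lemma to the multiset obtained from $A_p$ by clipping the active counts. The triangle inequality for $W$ gives
$$\sum_b|\hat y_{b,p}-\bar y_{b,p}|\le\frac{W(\hat A_p,A_p)}\kappa+\sum_b|y_{b,p}-\bar y_{b,p}|.$$
Coordinatewise, $(\hat y-y)^2\le4K|\hat y-\bar y|+2(y-\bar y)^2$. Consequently,
$$\frac1{Bg}\sum_b\mathbb E\|\hat y_b-y_b\|_2^2\le\frac{4KE}{\kappa B}+\frac{18}{K^2}.\tag{2}$$

Estimate $x_b$ by the signs of $H^\top\hat y_b/\sqrt g$. Because $H/\sqrt g$ is orthogonal, the number of wrong signs is at most $\|\hat y_b-y_b\|_2^2$.

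**Step 3:** *Apply privacy.* Changing one secret sign takes $2a\le4/\epsilon$ neighboring steps within $\mathcal X$. Fix the other signs, and let $\alpha_+$ and $\alpha_-$ be the error probabilities of the estimate under the two values of this sign.

Under approximate privacy, group privacy gives
$$1-\alpha_+\le e^4\alpha_-+4e^4/1000\le e^4\alpha_-+1/2.$$
Under zCDP, the Kullback–Leibler divergence is at most 8, and the Bretagnolle–Huber inequality [3] gives $\alpha_++\alpha_-\ge e^{-8}/2$. In either case, each sign is wrong with probability at least $p_0$.

Combining this with (2) yields
$$E\ge\frac{p_0\kappa B}{8K}=\Omega\big((M^ka\sqrt g)^{1/(k+1)}\big).$$
Substituting $a\ge1/\epsilon$ and $g\ge\frac14\min\{Q,(M/a)^{2/(k+2)}\}$ proves the theorem. ∎

**Proof of Theorem 5.** If $Q$ is bounded by a constant depending on $k$ and $\gamma$, the claim follows from Theorem 4 with one geography. We may therefore assume that $Q$ and $G$ are sufficiently large.

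**Step 1:** *Encode a message in a block.* Fix an integer $m\ge\max\{2,1/\gamma\}$. Let $q=2^\ell$ be the largest power of 2 with $g=q^m\le G/(16k)$. Put $n=\lceil8\epsilon g\rceil+8$. Then $n\le Q$ and $n\le16g$.

Let $\lambda_1,\dots,\lambda_\ell:\mathbb F_q\to\mathbb F_2$ be the coordinate maps of a basis. Choose $S\subseteq\mathbb F_q$ of size $\lfloor q/m\rfloor$. For large $G$,
$$\ell|S|^m\ge\ell g/(2m)^m\ge n.$$
We can thus index $n$ message bits by distinct pairs $p=(v,j)\in S^m\times\{1,\dots,\ell\}$.

For each message $x\in\{0,1\}^n$, interpolation on $S^m$ gives a polynomial $f_x$, of degree below $|S|$ in each variable, such that $\lambda_j(f_x(v))=x_{(v,j)}$ for all message indices. Its total degree is at most $q-m\le q-2$.

A block has categories $(u,y)\in\mathbb F_q^m\times\mathbb F_q$. It encodes $x$ by placing one individual in each category $(u,f_x(u))$, for $g$ individuals in total.

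**Step 2:** *Define the geographies.* There are $t=(g-1)/(q-1)$ lines through each point of $\mathbb F_q^m$. For $p=(v,j)$ and each line $\Gamma$ through $v$, take the active set
$$\{(u,y):u\in\Gamma\setminus\{v\},\ \lambda_j(y)=1\}.$$
These sets are disjoint, and their counts $z_\Gamma$ lie in $\{0,\dots,q-1\}$.

A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. In characteristic 2, this gives $\sum_{u\in\Gamma\setminus\{v\}}f_x(u)=f_x(v)$. Applying $\lambda_j$ yields
$$z_\Gamma\equiv x_p\pmod 2\quad\text{for every line }\Gamma\text{ through }v.\tag{3}$$

Use the common construction with $w=q$ and $B=\lfloor(M/(13kg))^{k/(k+1)}\rfloor\ge1$. Give the blocks independent uniform messages $x_b$. Since $g\le tq\le2g$, the population is at most $13kgB^{1+1/k}\le M$. The number of categories is $B(gq+t)\le Mq\le M^{1+\gamma}$.

**Step 3:** *Decode the messages.* Apply Lemma 2 with $z_0=0$. Let $\varphi(z)$ be the distance from $z$ to the nearest even integer for $z\in[0,q]$, and zero elsewhere. By (3),
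$$\sum_b|\varphi_b(\hat A_p)-t\,x_{b,p}|\le W(\hat A_p,A_p).$$
Guess that $x_{b,p}=1$ exactly when $\varphi_b(\hat A_p)\ge t/2$. The expected fraction of wrong guesses is at most $2E/(Bt)$.

**Step 4:** *Apply privacy.* Fix a block and delete its $g$ individuals, leaving its ballast in place. The output is now independent of its message. By Hoeffding's inequality, the probability of at most $n/4$ wrong guesses in this block is at most $e^{-n/8}$.

Apply group privacy for each message and then average. With the individuals present, the same event has probability at most
$$e^{\epsilon g-n/8}\le e^{-1}.\tag{4}$$
The expected fraction of wrong guesses is therefore at least $1/8$. Hence
$$E\ge\frac{Bt}{16}\ge\frac{Bg}{16q}=\Omega\big((M^kg)^{1/(k+1)}/q\big).$$
Finally, $g\ge G/(16k2^m)$ and $q\le G^\gamma$. ∎

**Proof of Corollary 2.** Fix an integer $m>\max\{2,3/\gamma\}$, and let $q$ be the largest power of 2 with $32q^{m+1}\le M$. Use one block from the preceding proof, with $\epsilon=1$. In place of ballast, add $tq$ *spare* categories with one individual each.

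For a message index $p$, let $\nu_i$ be the number of lines with $z_\Gamma\ge i$. By (3),
$$\sum_{i=1}^{q-1}(-1)^{i+1}\nu_i=t\,x_p.$$
Estimates of all the $\nu_i$, for all $p$, with error below $t/(2q)$ therefore reveal the whole message. By (4), this happens with probability below $1/2$ for a uniform message.

Both tasks use geographies indexed by $(p,i)$ with $0\le i<q$. Unused categories are singletons.

For the first task, set $\tau=q$ and join each active set to $q-i$ spare categories. Exactly $\nu_i$ regions reach the threshold, so error below $t/(2q)$ reveals the message.

For the second task, put the spare individuals in column two. Add one category with $tq-g$ individuals in column one, so both groups have size $P=tq$. Join each active set to $i$ spare categories. The dissimilarity index is
$$1-\frac1P\sum_\Gamma\min\{z_\Gamma,i\}=1-\frac{\nu_1+\dots+\nu_i}{P}.$$
Taking differences shows that error below $1/(4q^2)$ reveals the message.

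The population, the number of categories, and the number $nq$ of geographies are each at most $M$. Since $q=\Theta(M^{1/(m+1)})$, for large $M$ we have $q\le M^\gamma$, $P\ge t/(2q)\ge M^{1-\gamma}$, and $1/(4q^2)\ge M^{-\gamma}$. ∎

**Proof of Proposition 1.** Use the grid $\{0,\dots,2N(N-1)\}\times\{-2N,\dots,2N\}$, and place category $i\in\{0,\dots,N-1\}$ at $(2Ni,0)$. Given a geography with regions $0,\dots,s-1$, let $c_i$ be the region of category $i$.

Choose integers $h(x)\in[0,2N-2]$ with $h(2Ni)=2c_i$ and $|h(x+1)-h(x)|\le1$. Assign square $(x,y)$ to region $\lfloor(y+h(x))/2\rfloor$, clipped to $[0,s-1]$. Every category receives its original region.

In column $x$, region $c$ is an interval containing rows $2c-h(x)$ and $2c-h(x)+1$. Its intervals in adjacent columns share a row, so it is connected. ∎

**Proof of Theorem 6.** We use the following form of the covering theorem of Alon et al. [1]. There is an absolute constant $c_1>0$ such that, if $0<\eta<1$ and the points of $S\subseteq[-1,1]^h$ are pairwise more than $\eta$ apart in $\ell_\infty$, then some
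$$n\ge c_1\ln|S|/\ln^2(2h/\eta)$$
coordinates are shattered with margin $c_1\eta$. That is, these coordinates have thresholds such that every above/below pattern is realized by a point of $S$ at distance at least $c_1\eta$ from each threshold.

**Step 1:** *Find a code.* Apply Lemma 1 with $k=1$, $M=N$ and $R=\lceil32/\alpha\rceil$. Map each table to the $QD$ coordinates
$$\frac1N\sum_{c\in\pi}\big(\psi_{j,v}(d(c))-\psi_{j,v}(0)\big).\tag{5}$$
These lie in $[-1,1]$ because each $\psi_{j,v}$ is 1-Lipschitz.

Put $\eta=\alpha/(8D)$. Let $S$ be a maximal set of tables whose images are pairwise more than $\eta$ apart in $\ell_\infty$. By Lemma 1, every table is within distribution error $2D\eta N+8N/R\le\alpha N/2$ of a member of $S$.

Distribution error has sensitivity 1. The exponential mechanism over $S$ thus has expected error at most $\alpha N/2+2\ln|S|/\epsilon$. The hypothesis forces $\ln|S|>\epsilon\alpha N/4$.

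The covering theorem now gives the required number $n$ of shattered coordinates. Encode each message by a table that realizes its pattern.

**Step 2:** *Decode locally.* It suffices to estimate one coordinate (5) with error below $c_1\eta$. Choose a uniform category and let $c$ be its region. Read $s$ independent uniform entries of $c$, and let $\bar z$ be their mean. Each read is uniformly distributed over all $N$ categories. Form
$$\frac{\psi_{j,v}(|c|\bar z)-\psi_{j,v}(0)}{|c|}\in[-1,1].$$
By the Lipschitz property, its expectation differs from (5) by at most $1/(2\sqrt s)$.

Take $s=\Theta(\eta^{-2})$ and average $\Theta(\eta^{-2})$ independent repetitions, with sufficiently large constants. Chebyshev's inequality gives the required accuracy with probability at least $2/3$. The number of reads is $O(\eta^{-4})=O(\alpha^{-8}\log^4N)$. ∎
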